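# A Newton-Like Method for Nonparametric Independent Component Analysis That Terminates in One Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like algorithms for one-unit ICA replace the Hessian of a contrast function by a scalar. For a kernel entropy contrast, Shen, Hüper and Smola proved that such an iteration converges quadratically if it starts near a solution at which the scalar is nonzero. We show that the same update becomes exact when the logarithm of the Parzen density is averaged over a complex circle instead of over the data. In the ideal ICA model, a single step from almost every point of the unit sphere lands on a demixing vector. This holds for all source distributions and all bandwidths, without a nondegeneracy assumption. For $n$ samples of $m$ sources, one step of an explicit discretisation has error $C\sqrt{m/n}$. The constant is independent of $m$ for sub-Gaussian sources if the initial guess has a fixed correlation with the source and favours it by a fixed margin.

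## 1 Introduction

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures [1]. A one-unit algorithm finds one signal at a time, and consists of a contrast function on the unit sphere and an iteration which optimises it. Nonparametric contrasts are meant to work whatever the source distributions are. One would like the iteration to have an equally general guarantee.

Shen, Hüper and Smola [2] introduced ANNICA, an approximate Newton method with a scalar Hessian for a Parzen entropy contrast. Their Theorem 4.1 gives local quadratic convergence in the ideal model, provided the scalar does not vanish at the solution. Local quadratic convergence is also known for FastICA [3,4] and for kernel ICA [5]. These results cannot be made global in general, because FastICA and the entropy contrast have spurious solutions [6,7].

Belkin, Rademacher and Voss [8] obtain superlinear convergence from almost every start for contrasts with a hidden convexity. This covers a cumulant of fixed order which is nonzero for each source. Kumar et al. [9] analyse contrasts built from characteristic and cumulant generating functions, globally under a sign condition on third derivatives, and locally with a linear rate. Recent work learns the FastICA nonlinearity from the data [10], or studies the optimisers of Wasserstein contrasts under weak assumptions [11,12]. Methods which diagonalise Hessians of the logarithm of the characteristic function [13,14] are exact in the ideal model, but they form $m\times m$ matrices and solve an eigenvalue problem.

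In this paper we keep the update of [2] and change the contrast. Theorem 4.1 below strengthens the guarantee of [2] in three ways.

- Quadratic convergence becomes exact termination after **one step**.
- A neighbourhood of the solution becomes **the whole sphere**, apart from at most $m(m-1)$ great spheres.
- **No nondegeneracy assumption** is made. The scalar Hessian is a negative integer for every non-Gaussian source.

To our knowledge, no earlier one-unit method terminates in one step for general sources. The step needs one projection of the data, some computations with scalars, and one weighted sum of the data vectors. Theorem 4.2 shows that it is stable under discretisation and sampling.

The construction uses complex zeros of a Laplace transform, and its ingredients have precedents. The closest work is by Xiao et al. [15]. They observe that real zero lines of the characteristic function are normal to the mixing columns, and study local estimation from a known real zero and an isolating window. We need neither, and real zeros need not exist. Reading off a hyperplane from the gradient of a product at a zero is the idea of generalised PCA [16], and zero sets were used for blind deconvolution in [17]. Gaussian weights which preserve independence were introduced into ICA by Anderson et al. [18]. Detecting Gaussianity by Hadamard's theorem goes back to Cramér [19], see also Hudson [20]. Counting zeros by quadrature on a circle is the method of Delves and Lyness [21], see also [22].

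Section 2 describes the model and the contrast, and Section 3 recalls the approximate Newton step. The algorithm is derived and analysed in Section 4. Section 5 gives examples in closed form.

## 2 Linear ICA Model

### 2.1 Linear Mixtures

After whitening, the observation is
$$w=As,\qquad A=[a_1,\dots,a_m]\ \text{orthogonal},\qquad m\ge2. \tag{1}$$
The sources $s_1,\dots,s_m$ are independent, with zero mean and unit variance, and at most one is Gaussian. They need not have densities or higher moments. The one-unit problem is to find one of the vectors $\pm a_k$.

We speak of the *ideal model* when the expectation $\mathbb E$ is exact. This includes empirical means under which the sources are exactly independent, as in the analysis of [2]. Random samples are treated in Section 4.3. For $x\in S^{m-1}$ we write
$$y=x^\top w,\qquad c_j=a_j^\top x .$$

### 2.2 Contrast Functions

Let $\phi$ be the Gaussian kernel. With unit bandwidth, the contrast of [2] is
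$$f(x)=\mathbb E[\log p_x(y)],\qquad p_x(t)=\mathbb E[\phi(t-y)]. \tag{2}$$

To define our contrast, fix any bandwidth $h\in(0,\infty)$ and put
$$\omega=e^{-\|w\|^2/2h^2},\qquad \bar\omega=\frac{\omega}{\mathbb E\,\omega},\qquad \mathbb E_h[\,\cdot\,]=\mathbb E[\bar\omega\,\cdot\,],\qquad F(\zeta)=\mathbb E_h\big[e^{\zeta^\top w}\big],\quad \zeta\in\mathbb C^m .$$
We also allow $h=\infty$, meaning $\omega=1$, if the sources are *$K$-sub-Gaussian*, that is, $\mathbb E e^{ts_j}\le e^{K^2t^2/2}$ for all $j$ and all real $t$. For a radius $\rho>0$ the contrast is
$$f_\rho(x)=\frac1{2\pi}\int_0^{2\pi}\log\big|F(\rho e^{\mathrm i\theta}x)\big|\,d\theta . \tag{3}$$

This is again a mean of the logarithm of a Parzen density. The $m$-dimensional Gaussian Parzen density $p$ of $w$ with bandwidth $h<\infty$ extends to $\mathbb C^m$, where
$$p(h^2\zeta)=p(0)\,e^{-h^2\zeta^\top\zeta/2}F(\zeta).$$
Since $z^2$ has mean zero on circles about the origin, $f_\rho(x)$ is, up to an additive constant, the mean of $\log|p(h^2zx)|$ over $|z|=\rho$.

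## 3 Newton's Method on the Unit Sphere

Let $v(x)$ be the Euclidean gradient of a contrast, so that $(I-xx^\top)v(x)$ is its Riemannian gradient. Let $\tau(x)\neq0$ be a scalar which stands in for the Riemannian Hessian. The approximate Newton step of [2] is
$$\xi=-\frac{(I-xx^\top)v(x)}{\tau(x)},\qquad x^+=\frac{x+\xi}{\|x+\xi\|}. \tag{4}$$
Both FastICA and ANNICA use
$$v(x)=\mathbb E[w\,g(y)],\qquad \tau(x)=\mathbb E[g'(y)]-\mathbb E[y\,g(y)]. \tag{5}$$
In FastICA the nonlinearity $g$ is fixed. For ANNICA, differentiation of (2) gives
$$g(t)=\frac{p_x'(t)}{p_x(t)}+\mathbb E\left[\frac{\phi'(t-y)}{p_x(y)}\right].$$
Here $\mathbb E[g'(y)]=\mathbb E\big[\big(2p_x''/p_x-(p_x'/p_x)^2\big)(y)\big]$, so (5) reproduces the scalar in [2, (21)].

**Remark 3.1.** Termination in one step is impossible for ANNICA itself. Suppose that the sources are bounded and that $\tau(a_j)\ne0$ for all $j$, as assumed in [2]. The point $x^+$ is parallel to $d(x)=v(x)-\mathbb E[g'(y)]\,x$. This map is real analytic, and $d(a_j)=-\tau(a_j)a_j$. Hence $a_j^\top d$ vanishes only on a null subset of the sphere. For $k\neq j$, this subset contains every $x$ with $x^+=\pm a_k$.

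## 4 An Exact Newton-Like Method for One-Unit ICA

### 4.1 Derivation of the Algorithm

We first show that every non-Gaussian source produces zeros of $F$. Let $F_j(z)=\mathbb E_h[e^{zs_j}]$.

**Lemma 4.1.** *Each $F_j$ is entire with $F_j(0)=1$, and*
$$F(\zeta)=\prod_{j=1}^mF_j(a_j^\top\zeta). \tag{6}$$
*The function $F_j$ has a zero in $\mathbb C$ if and only if $s_j$ is not Gaussian.*

*Proof.* As $A$ is orthogonal, $\omega=\prod_je^{-s_j^2/2h^2}$. So the sources remain independent under $\mathbb E_h$, which gives (6), and
$$F_j(z)=\mathbb E\big[e^{zs_j-s_j^2/2h^2}\big]\big/\,\mathbb E\big[e^{-s_j^2/2h^2}\big].$$
For $h<\infty$, the integrand in the numerator has modulus at most $e^{h^2|z|^2/2}$. For $h=\infty$ we have $|F_j(z)|\le e^{K^2|z|^2/2}$. In both cases $F_j$ is entire of order at most two.

By Hadamard's theorem [23], such a function without zeros is the exponential of a polynomial of degree at most two. Thus, if $F_j$ has no zero, then $F_j(z)=e^{bz+\sigma^2z^2/2}$. Differentiation at $0$ identifies $b$ and $\sigma^2$ as the mean and variance of $s_j$ under $\mathbb E_h$, and $\sigma^2>0$ because $s_j$ is not constant. So $s_j$ is Gaussian under $\mathbb E_h$. Its original law then has a density proportional to
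$$\exp\left(\frac{t^2}{2h^2}-\frac{(t-b)^2}{2\sigma^2}\right).$$
An integrable function of this form is a multiple of a Gaussian density.

Conversely, a Gaussian source is Gaussian under $\mathbb E_h$, and then $F_j$ has no zero. □

Let $R_j>0$ be the smallest modulus of a zero of $F_j$, with $R_j=\infty$ for a Gaussian source. Let $N_j(t)$ be the number of zeros of $F_j$ in $|z|<t$. Zeros are always counted with multiplicity. For a given $x$ define
$$\Phi(z)=F(zx)=\mathbb E_h[e^{zy}],\qquad G(z)=\mathbb E_h[w\,e^{zy}],\qquad H=G/\Phi .$$
Since $G(z)$ is the gradient of $F$ at $zx$, equation (6) gives
$$\Phi(z)=\prod_jF_j(c_jz),\qquad H(z)=\sum_j\frac{F_j'(c_jz)}{F_j(c_jz)}\,a_j. \tag{7}$$
The first zero of the $j$-th factor has modulus
$$r_j=R_j/|c_j|\in(0,\infty],$$
and the first zero of $\Phi$ has modulus $r=\min_jr_j$. We call $\rho$ *admissible* for $x$ if $\Phi$ has no zero on $|z|=\rho$.

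**Lemma 4.2.** *If $\rho$ is admissible for $x$, then $f_\rho$ is smooth near $x$, with Euclidean gradient*
$$v_\rho(x)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}H(z)\,dz=\sum_{j:\ r_j<\rho}\frac{N_j(\rho|c_j|)}{c_j}\,a_j . \tag{8}$$
*In particular, $x^\top v_\rho(x)$ is the number of zeros of $\Phi$ in $|z|<\rho$.*

*Proof.* By compactness of the circle, $\rho$ remains admissible near $x$, so we may differentiate (3) under the integral. The gradient of $\log|F(zx)|$ in $x$ is the real part of $zH(z)$. The mean of $zH(z)$ over the circle is the contour integral in (8).

We integrate (7) term by term. If $c_j=0$, the $j$-th term is constant and contributes nothing. Otherwise its coefficient is $1/c_j$ times the logarithmic derivative of $z\mapsto F_j(c_jz)$. By the argument principle the term contributes $N_j(\rho|c_j|)a_j/c_j$, which is nonzero exactly when $r_j<\rho$. The sum is real, and (8) follows. The last statement uses $x^\top a_j=c_j$. □

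So a source does not appear in the gradient at all until the circle encloses one of its zeros. Next we compute the Hessian at a solution.

**Lemma 4.3.** *Let $s_k$ be non-Gaussian and let $\rho>R_k$ be admissible for $a_k$. Then $a_k$ is a critical point of $f_\rho$ on $S^{m-1}$. The Riemannian Hessian there is multiplication by $-N_k(\rho)\le-1$.*

*Proof.* Near $a_k$ we have $r_j>\rho$ for $j\ne k$, and $N_k(\rho|c_k|)=N_k(\rho)$. By (8), $f_\rho(x)=N_k(\rho)\log|c_k|+\text{const}$ in this neighbourhood. Along a unit speed geodesic from $a_k$ we have $c_k=\cos t$. The first two derivatives of $\log\cos t$ at $0$ are $0$ and $-1$. □

At an arbitrary point we therefore take
$$\tau_\rho(x)=-x^\top v_\rho(x),$$
which is minus the number of enclosed zeros. This is precisely the rule (5), with $\mathbb E_h$ in place of $\mathbb E$, for the real nonlinearity
$$g(t)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{e^{zt}}{\Phi(z)}\,dz . \tag{9}$$
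Indeed, Fubini's theorem gives $\mathbb E_h[w\,g(y)]=v_\rho(x)$ and $\mathbb E_h[g'(y)]=\frac1{2\pi \mathrm i}\oint z\,dz=0$.

For admissible $\rho>r$ we have $\tau_\rho(x)\le-1$, and (4) reduces to
$$x+\xi=\frac{v_\rho(x)}{x^\top v_\rho(x)},\qquad x^+=\frac{v_\rho(x)}{\|v_\rho(x)\|}. \tag{10}$$

> **The Contour Newton ICA algorithm (CONICA)**
>
> Step 1: Given $x\in S^{m-1}$, find the smallest modulus $r$ of a zero of $\Phi$. If there is no zero, return $x$.
>
> Step 2: Choose any $\rho>r$ such that $\Phi$ has no zero in $r<|z|\le\rho$.
>
> Step 3: Return the point $x^+$ of (4), computed with $v_\rho$ and $\tau_\rho$.

Step 2 is possible because the zeros are isolated. If $\Phi$ has no zero, Lemma 4.1 shows that $x$ is already a demixing vector of the Gaussian source. The algorithm uses only the law of $w$.

### 4.2 Global Convergence Analysis of CONICA

With the convention $1/\infty=0$, define the open sets
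$$\mathcal C_k=\left\{x\in S^{m-1}\ \middle|\ \frac{|a_k^\top x|}{R_k}>\frac{|a_j^\top x|}{R_j}\ \text{ for all } j\ne k\right\}.$$

**Theorem 4.1.** *Consider the ideal model (1) with arbitrary source distributions and any bandwidth allowed in Section 2.2.*

1. *For every $x\in\mathcal C_k$, CONICA returns exactly $\operatorname{sign}(a_k^\top x)\,a_k$.*
2. *The set $\mathcal C_k$ contains $\pm a_k$ whenever $s_k$ is non-Gaussian. The complement of $\bigcup_k\mathcal C_k$ is contained in at most $m(m-1)$ great spheres of codimension one.*

*In particular, one approximate Newton step solves the one-unit problem from almost every initial point.*

*Proof.* Let $x\in\mathcal C_k$. Then $r=r_k<r_j$ for all $j\ne k$, and in particular $r$ is finite. Each finite $r_j$ is the modulus of a zero of $\Phi$. Hence the radius of Step 2 is admissible and satisfies $r_k<\rho<r_j$ for all $j\neq k$. Only one term of (8) remains:
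$$v_\rho(x)=\frac{N_k(\rho|c_k|)}{c_k}\,a_k,\qquad N_k(\rho|c_k|)\ge1 .$$
The first statement now follows from (10).

If $s_k$ is non-Gaussian, then $R_k<\infty$ by Lemma 4.1, so $\pm a_k\in\mathcal C_k$. If $x$ lies in none of the sets, the maximum of $|c_j|/R_j$ is attained at two indices $j\ne k$. Then $c_j/R_j=\pm c_k/R_k$. At most one source is Gaussian, so these linear equations in $x$ are nontrivial. There are at most $2\binom m2$ of them. □

Some exceptional points are unavoidable. If $s_1$ and $s_2$ have the same law, every step of the form (4), (5), weighted or not, preserves the equation $c_1=c_2$.

Larger circles yield the other components from the same projection, without deflation.

**Corollary 4.1.** *For almost every $x$, each jump of the step function $\rho\mapsto v_\rho(x)$ is a nonzero multiple of a single column of $A$. Every column belonging to a non-Gaussian source occurs in this way.*

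*Proof.* Exclude the great spheres $c_j=0$ and $|\alpha'|c_j=\pm|\alpha|c_k$, where $j\ne k$ and $F_j(\alpha)=F_k(\alpha')=0$. There are countably many of them. For any other $x$, no two factors in (7) have zeros of the same modulus, so each jump of (8) changes exactly one term. The $j$-th term jumps at $r_j$, which is finite if $s_j$ is non-Gaussian. □

### 4.3 Discretisation and Finite Samples

CONICA does not require the exact position of any zero. We now replace Steps 1 and 2 by a scan over radii, and the integral by a finite sum. The analysis allows multiple zeros.

Given $w_1,\dots,w_n$, put $y_i=x^\top w_i$. Let $\pi_i\propto e^{-\|w_i\|^2/2h^2}$ be weights with sum one, and set
$$\hat\Phi(z)=\sum_i\pi_ie^{zy_i},\qquad \hat G(z)=\sum_i\pi_iw_ie^{zy_i}.$$
The parameters are a margin $\gamma\in(0,\frac12]$, an initial radius $\rho_0>0$, and positive integers $L$ and $q$. Put
$$\eta=\frac{\gamma}{3(L+1)},\qquad\lambda=\left(\frac{\eta}{120}\right)^L.$$
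Then $\eta\le1/12$, $2^L\lambda\le1/720$ and $4^L\lambda\le1/360$.

> **Discrete CONICA**
>
> Step 1: Given $x\in S^{m-1}$, compute all $y_i$ and $\pi_i$. Set $\rho=\rho_0$.
>
> Step 2: Let $z_l=\rho e^{2\pi\mathrm il/q}$ for $l=1,\dots,q$. If $\min_l|\hat\Phi(z_l)|<\lambda/2$, go to Step 4.
>
> Step 3: Let $\hat g(t)=\frac1q\sum_lz_le^{z_lt}/\hat\Phi(z_l)$. If $\sum_i\pi_iy_i\hat g(y_i)\ge\frac12$, compute $\hat v=\sum_i\pi_i\hat g(y_i)w_i$ and return $\hat x=\hat v/\|\hat v\|$.
>
> Step 4: Replace $\rho$ by $e^\eta\rho$ and go to Step 2.

The nodes are closed under conjugation, so $\hat g$ is real. The data vectors are read twice, at cost $O(mn)$. Each radius costs $O(qn)$ scalar operations.

We make two assumptions on $x$ and the parameters:
$$\rho_0\le r=r_k<\infty,\qquad r_j\ge e^\gamma r\quad\text{for all } j\ne k, \tag{A}$$
$$\mathbb E\left[\bar\omega^2\big(1+r^2(u^\top w)^2\big)e^{16r|y|}\right]\le4^L\quad\text{for all }u\in S^{m-1}. \tag{B}$$
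They do not restrict the sources. Every $x\in\mathcal C_k$ satisfies (A) if $\gamma$ and $\rho_0$ are small. Condition (B) holds for large $L$, because its left side is at most
$$(1+r^2)\,e^{m/h^2+64h^2r^2}\quad(h<\infty),\qquad \sqrt2\,(1+4K^2r^2)\,e^{256K^2r^2}\quad(h=\infty). \tag{11}$$
The first bound follows from $\mathbb E\,\omega\ge e^{-m/2h^2}$ and $\omega^2\le e^{-y^2/h^2}$. The second follows from the Cauchy–Schwarz inequality, with $\mathbb E(u^\top w)^4\le16K^4$ and $\mathbb Ee^{32r|y|}\le2e^{512K^2r^2}$.

Splitting $u$ into real and imaginary parts extends (B) to complex unit vectors, with $|u^\top w|^2$ in place of $(u^\top w)^2$. By Cauchy–Schwarz, therefore,
$$|\Phi(z)|\le2^L,\qquad r\|G(z)\|\le2^L\qquad\text{for }|z|\le8r. \tag{12}$$

In the proofs of the next two lemmas we replace $\Phi(z)$ and $G(z)$ by $\Phi(rz)$ and $rG(rz)$, and likewise for the estimates. This divides all radii by $r$ and leaves $v_\rho$ and $\hat v$ unchanged. So we may take $r=1$ there. The first lemma is a minimum modulus estimate of a classical kind, cf. [23].

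**Lemma 4.4.** *Assume (A) and (B). Among the radii $\rho_0,\rho_0e^\eta,\rho_0e^{2\eta},\dots$ there are*
$$\rho_-\in(r,\,e^{\gamma/3}r],\qquad \rho_+\in(e^{2\gamma/3}r,\,e^\gamma r]$$
*such that $|\Phi(z)|\ge\lambda$ and $\|zH(z)\|\le\lambda^{-2}$ on both annuli $\big|\log(|z|/\rho_\pm)\big|\le\eta/4$.*

*Proof.* We have $\Phi(0)=1$. By (12) and Jensen's formula on $|z|\le8$, the function $\Phi$ has at most $L$ zeros in $|z|\le4$. Write $\Phi=BU$, where
$$B(z)=\prod_{\Phi(\alpha)=0,\ |\alpha|<4}\frac{4(z-\alpha)}{16-\bar\alpha z}.$$
Then $U$ has no zero in $|z|<4$, and $|U(0)|\ge1$. Since $|B|=1$ on $|z|=4$, the maximum principle gives $|U|\le2^L$ in this disc. By Harnack's inequality, the nonnegative harmonic function $\log(2^L/|U|)$ is at most $3L\log2$ on $|z|\le2$. Hence $|U|\ge4^{-L}$ there.

Each of the two intervals has logarithmic length $(L+1)\eta$, so it contains $L+1$ of the radii. A zero $\alpha$ satisfies $|\log(|\alpha|/\rho)|<\eta/2$ for at most one of these radii, and for none if $|\alpha|>4$. Thus each interval contains a radius $\rho_\pm$ with $|\log(|\alpha|/\rho_\pm)|\ge\eta/2$ for all zeros $\alpha$.

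Let $z$ lie in one of the annuli. Then $|z|<2$. Every zero has $|\alpha|\ge1$, so
$$|z-\alpha|\ge1-e^{-\eta/4}\ge\eta/5 .$$
Each factor of $B(z)$ therefore has modulus at least $|z-\alpha|/6\ge\eta/30$. We obtain $|\Phi(z)|\ge(\eta/30)^L4^{-L}=\lambda$ and $\|zH(z)\|\le2\cdot2^L/\lambda\le\lambda^{-2}$. □

Let $P$ be the orthogonal projector onto $a_k^\perp$. Then $\|P\hat x\|$ is the sine of the angle between $\hat x$ and $a_k$.

**Lemma 4.5.** *Assume (A) and (B), and let $e^{-q\eta/4}\le\varepsilon\le\lambda^3/4$. Suppose that*
$$|\hat\Phi-\Phi|\le\varepsilon,\qquad r\|\hat G-G\|\le\varepsilon\qquad\text{on }|z|\le2r. \tag{13}$$
*Then discrete CONICA stops at a radius $\rho\le e^{\gamma/3}r$, and $\|P\hat x\|\le4\lambda^{-3}\varepsilon$.*

*Proof.* For the nodes on a circle of radius $\rho$, put
$$T_\rho=\frac1q\sum_lz_lH(z_l),\qquad \hat T_\rho=\frac1q\sum_lz_l\frac{\hat G(z_l)}{\hat\Phi(z_l)}.$$
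Step 3 tests whether $x^\top\hat T_\rho\ge\frac12$, and then $\hat v=\hat T_\rho$.

Suppose that a radius $\rho\le2$ passes Step 2. At its nodes, $|\hat\Phi|\ge\lambda/2$ and hence $|\Phi|\ge\lambda/4$. By (12) and (13),
$$\|\hat T_\rho-T_\rho\|\le2\left(\frac{2\varepsilon}\lambda+\frac{8\cdot2^L\varepsilon}{\lambda^2}\right)\le\lambda^{-3}\varepsilon. \tag{14}$$

We first show that the algorithm stops at $\rho_-$ at the latest. This radius passes Step 2, because $|\hat\Phi|\ge\lambda-\varepsilon$ on its circle. Expand $zH(z)=\sum_{\nu\in\mathbb Z}b_\nu z^\nu$ on the annulus around it. Then $b_0=v_{\rho_-}(x)$, and Lemma 4.4 with Cauchy's estimates gives
$$\|b_\nu\|\rho_-^\nu\le\lambda^{-2}e^{-|\nu|\eta/4}.$$
Averaging over the nodes retains only the terms with $q\mid\nu$. Hence
$$\|T_{\rho_-}-v_{\rho_-}(x)\|\le\frac{2\lambda^{-2}\varepsilon}{1-\varepsilon}\le\lambda^{-3}\varepsilon.$$
By Lemma 4.2, $x^\top v_{\rho_-}(x)\ge1$. With (14) we get $x^\top\hat T_{\rho_-}\ge1-2\lambda^{-3}\varepsilon\ge\frac12$, as required.

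Now let $\rho\le\rho_-$ be the radius at which the algorithm actually stops. The projector removes the $k$-th term of (7), so
$$zPH(z)=z\sum_{j\ne k}\frac{F_j'(c_jz)}{F_j(c_jz)}\,Pa_j .$$
This function is holomorphic on a neighbourhood of $|z|\le\rho_+$, since $\rho_+$ is admissible and $\rho_+\le r_j$ for $j\ne k$. It vanishes at $0$, and its norm is at most $\lambda^{-2}$ on $|z|=\rho_+$. Also $\rho/\rho_+\le e^{-\gamma/3}\le e^{-\eta/4}$. Averaging its Taylor series over the nodes gives
$$\|PT_\rho\|\le\lambda^{-2}\sum_{\nu\ge1}(\rho/\rho_+)^{\nu q}\le\lambda^{-3}\varepsilon.$$
By (14), $\|P\hat v\|\le2\lambda^{-3}\varepsilon$. The stopping rule gives $\|\hat v\|\ge x^\top\hat v\ge\frac12$, which completes the proof. □

If the empirical means are exact, the error of one step thus decays exponentially in the number $q$ of nodes. For random samples we obtain the following bound.

**Theorem 4.2.** *Let $w_1,\dots,w_n$ be independent samples from (1). Let $x$ be a fixed point of the sphere satisfying (A) and (B), and let $q\ge2\eta^{-1}\log n$. Suppose that $\delta\in(0,1)$ and*
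$$\Delta:=\left(\frac{360(L+1)}{\gamma}\right)^{4L}\sqrt{\frac m{n\delta}}\ \le\ 1 .$$
*Then, with probability at least $1-\delta$, discrete CONICA examines at most $L+2+\eta^{-1}\log(r/\rho_0)$ radii and returns a vector with*
$$\sin\angle(\hat x,a_k)\le\Delta .$$

*Proof.* Put $\varepsilon=\lambda^3\Delta/4=(4\lambda)^{-1}\sqrt{m/(n\delta)}$. Then $e^{-q\eta/4}\le n^{-1/2}\le\varepsilon\le\lambda^3/4$. By Lemma 4.5 it suffices to prove that (13) holds with probability at least $1-\delta$.

Let $\tilde\Phi(z)$ and $\tilde G(z)$ be the sample means of $\bar\omega e^{zy}$ and $\bar\omega we^{zy}$. Consider the entire function
$$D=\big(\tilde\Phi-\Phi,\ r(\tilde G-G)\big)$$
with values in $\mathbb C^{m+1}$. It is a mean of $n$ independent centred terms. Summing (B) over an orthonormal basis gives $\mathbb E\|D(z)\|^2\le m4^L/n$ for $|z|=4r$. The Cauchy–Schwarz inequality for the Taylor series of $D$, followed by Parseval's identity, yields
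$$\varepsilon_0^2:=\sup_{|z|\le2r}\|D(z)\|^2\le\frac43\cdot\frac1{2\pi}\int_0^{2\pi}\|D(4re^{\mathrm i\theta})\|^2\,d\theta .$$
By Markov's inequality, with probability at least $1-\delta$,
$$\varepsilon_0\le2^{L+1}\sqrt{m/(n\delta)}=8\cdot2^L\lambda\varepsilon\le\tfrac12 .$$
Finally, $(\hat\Phi,\hat G)=(\tilde\Phi,\tilde G)/\tilde\Phi(0)$ and $|\tilde\Phi(0)-1|\le\varepsilon_0$. By (12), both errors in (13) are at most
$$2(1+2^L)\varepsilon_0\le32\cdot4^L\lambda\varepsilon\le\varepsilon .\qquad\square$$

**Corollary 4.2.**

1. *Let $h<\infty$. For large $n$ choose $L=\lceil\log\log n\rceil$, $\gamma=\rho_0=1/L$ and $q=\lceil2\eta^{-1}\log n\rceil$. For every fixed model (1) and almost every $x$, one step has error at most $n^{-1/2+o(1)}$, with probability tending to one.*
2. *Let the sources be $K$-sub-Gaussian and $h=\infty$. Suppose that (A) holds and $R_k/|a_k^\top x|\le r^*$. Then there are $L$ and $C$, depending only on $Kr^*$ and $\gamma$, with the following property. If $n\ge C^2m/\delta$ and $q\ge2\eta^{-1}\log n$, one step has error at most $C\sqrt{m/(n\delta)}$ with probability at least $1-\delta$.*

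*Proof.* In the first case, (A) and (B) hold for large $n$ whenever $x\in\bigcup_k\mathcal C_k$. Take $\delta=1/L$ and note that $(360L(L+1))^{4L}=n^{o(1)}$. In the second case, choose $L$ from the second bound in (11). □

The first statement requires no knowledge of the sources. In the second, $\sqrt{m/n}$ is the order of the minimax rate which Auddy and Yuan [24] established for sources with nonzero kurtosis.

**Remark 4.1 (Estimated whitening).** Empirical whitening replaces $w_i$ by $Qw_i+b$. The deviation $\chi=\|Q-I\|+\|b\|$ tends to zero almost surely, and is $O_P(n^{-1/2})$ if fourth moments exist. Let $h<\infty$ and $w'=Qw+b$. Because of its Gaussian factor, $e^{zx^\top w'-\|w'\|^2/2h^2}(1,w')$ is Lipschitz in $(Q,b)$ on $\chi\le\frac12$, uniformly in $w\in\mathbb R^m$ and $|z|\le2r$. For a fixed model, whitening therefore adds $O(\chi)$ to (13), and hence to the error.

For $h=\infty$ no whitening is needed. In that case (6), (8) and Theorem 4.2 hold for any invertible $A$ with the same proofs, and the output is the direction of a mixing column. In (11), $K$ becomes $K\|A\|$.

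**Remark 4.2 (Size of the constant).** The constants in Theorem 4.2 are large and have not been optimised. A uniformly random $x$ has $\max_j|c_j|$ of order $\sqrt{(\log m)/m}$, and the constant then grows faster than any power of $m$. We do not claim polynomial sample complexity from a random start in high dimension.

## 5 Examples

The following examples are exact calculations. We report no numerical experiments. In each of them the sources are identically distributed, so $\mathcal C_k$ is the set where $|c_k|$ is the unique largest coordinate.

**Example 1.** Let $s_j=\pm1$ with equal probabilities. Then $F_j=\cosh$ for every $h$. For $x\in\mathcal C_k$, the first zeros of $\Phi$ are $\pm\mathrm ir$ with $r=\pi/(2|c_k|)$. By the residue theorem, the nonlinearity (9) is a multiple of $\sin(rt)$. Theorem 4.1 can be checked directly, since
$$\mathbb E[s_j\sin(ry)]=\sin(rc_j)\prod_{l\ne j}\cos(rc_l)$$
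contains the factor $\cos(rc_k)=0$ unless $j=k$. In comparison, $t$ steps of FastICA with the kurtosis contrast reduce the ratio $|c_j/c_k|$ to $|c_j/c_k|^{3^t}$, which is never zero if $c_j\neq0$.

**Example 2.** Let $s_j$ take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Its cumulants of orders three, four and five vanish, so contrasts based on them carry no information. Its characteristic function $(2+\cos(\sqrt3\,t))/3$ has no real zero. For $h=\infty$, however, $F_j(z)=(2+\cosh(\sqrt3\,z))/3$ vanishes at
$$\sqrt3\,z=\pm\log(2+\sqrt3)+(2l+1)\pi\mathrm i,\qquad l\in\mathbb Z .$$
Thus $R_j\approx1.97$. The circle of CONICA encloses four zeros, the scalar Hessian is $-4$, and the step is exact.

**Example 3.** Let $s_j+1$ be Poisson with mean one. These sources are not sub-Gaussian, and their unweighted transform $\exp(e^z-1-z)$ has no zero in $\mathbb C$. Without the weight $\omega$, the contrast (3) would vanish identically. With any finite bandwidth, zeros exist by Lemma 4.1, and CONICA returns the source with the largest $|c_k|$ in one step.
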